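\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf CC-MinHash: Reducing the Variance of Minwise Hashing\\ on Sparse Data to the Optimal $3/8$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Minwise hashing (MinHash) estimates the Jaccard similarity $J$ of two binary vectors by the fraction of $K$ hashes that collide. Independent hashes give variance $J(1-J)/K$, and Li and Li showed that the correlated hashes of C-MinHash always give less. On sparse data, however, C-MinHash and SuperMinHash remove at most about half of the variance. In this paper we determine how much can be removed. If the two vectors together occupy $f$ coordinates, the smallest fraction of the MinHash variance that an unbiased collision estimator can retain, as $K\to\infty$ in dimension $D\gg K$, is
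\[
c_f=\frac{(f-2)(3f-2)}{4(f-1)(2f-1)}<\frac38,\qquad \lim_{f\to\infty}c_f=\frac38 .
\]
This is more than $25\%$ below both earlier methods for every $f$. It is attained by {\bf Corrected Circulant MinHash (CC-MinHash)}, which is exactly unbiased and is strictly better than MinHash on all data pairs with $0<J<1$, sparse or not. We also solve the case $f/K\to\lambda\ge1$, where the optimal fraction in high dimension is $1-1/\lambda+e^{2-2\lambda}/2$, again below SuperMinHash. The results are asymptotic in $K$.
\end{abstract}

\section{Introduction}

For non-zero vectors $\bm v,\bm w\in\{0,1\}^D$, let $a$ and $f$ be the sizes of the intersection and the union of their supports. We call $(\bm v,\bm w)$ a $(D,f,a)$-data pair. Its Jaccard similarity is $J=a/f$. Hashing methods store $K$ values $h_1(\bm v),\dots,h_K(\bm v)$ for each vector and estimate $J$ by
\begin{equation}\label{eq:est}
\hat J=\frac1K\sum_{k=1}^K\one\{h_k(\bm v)=h_k(\bm w)\}.
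\end{equation}
Because the comparison is position by position, the hashes can be used in hash tables and linear models. For an unbiased $\hat J$ and $0<J<1$, we measure accuracy by the {\bf variance factor}
\[
\alpha=\frac{Var[\hat J]}{J(1-J)/K}.
\]

\subsection{A Review of MinHash and Its Correlated Variants}

MinHash \citep{Broder97,BCFM00} draws $K$ independent random orders of $[D]$, and $h_k(\bm v)$ records the first non-zero coordinate in the $k$-th order. It has $\alpha=1$.

C-MinHash \citep{LL21} shuffles the coordinates with one permutation and then uses $K\le D$ circulant shifts of another. The main theorem of that paper (Theorem 3.4, ``Uniform Superiority'') states that $\alpha<1$ for every data pair. \citet{KHW26} gave a new proof, which avoids an equality of the original argument that does not hold in general, and they quantified the gain. For fixed $f$ and $D\to\infty$, their formula gives
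\begin{equation}\label{eq:cmh}
\alpha_{CMH}=1-\frac KD\cdot\frac{f}{2f-1}+o(1)\ \ge\ \frac{f-1}{2f-1}-o(1).
\end{equation}

Correlated hashes also appear in one permutation hashing \citep{LOZ12}, its circulant version \citep{LL21oph}, Min-Max hashing \citep{Ji13} and fast similarity sketching \citep{DKT17}. The strongest published variance formula that we know for large $D$ is that of SuperMinHash \citep{Ertl17}. Its factor $\alpha_{SMH}(K,f)$ satisfies, as $K\to\infty$,
\begin{equation}\label{eq:smh}
\alpha_{SMH}\to\frac{f-1}{2f-1}\quad(f\text{ fixed}),\qquad
\alpha_{SMH}\to1-\frac{\tanh(\lambda/2)}{\lambda}\quad(f/K\to\lambda>0);
\end{equation}
see Appendix~\ref{app:latin}. Thus C-MinHash and SuperMinHash stop at the same value on sparse data, roughly $1/2$. This value has a standard explanation. SuperMinHash is a Latin hypercube sample, and such a sample removes the additive part of a function and asymptotically nothing else \citep{Stein87}.

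\subsection{From One Half to Three Eighths}

We show that exactly one more part of the variance can be removed, the \emph{antisymmetric} interaction between two coordinates. What is left is
\begin{equation}\label{eq:cf}
c_f=\frac{f-1}{2f-1}\left(1-\frac{f^2}{4(f-1)^2}\right)=\frac{(f-2)(3f-2)}{4(f-1)(2f-1)} .
\end{equation}
Let $\alpha^*(D,K,f)$ be the infimum, over all random hash functions for which \eqref{eq:est} is unbiased, of the worst variance factor among data pairs with union size $f$. We prove that, as $K\to\infty$,
\begin{equation}\label{eq:summary}
\alpha^*(D,K,f)\longrightarrow
\begin{cases}
c_f, & f\ge2\text{ fixed},\ D/K\to\infty,\\[2pt]
1-\frac1\lambda+\frac12e^{2-2\lambda}, & f/K\to\lambda\in[1,\infty),\ D/K^3\to\infty.
\end{cases}
\end{equation}
The first line is the main result. The method that attains it is not told $f$, works in every dimension, and keeps the uniform superiority of C-MinHash.

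Most of its hashes are circulant shifts of a short permutation. A small fraction are \emph{correctors}, which break near-ties against the error of the others. One corrector has almost no effect. We index the hashes by polynomials with many common factors, which makes these small effects add up. This amplification is borrowed from the theory of GCD sums and dilated sawtooth functions \citep{Gal49}. The analysis uses the decomposition of \citet{Hoeffding48}.

\vspace{0.1in}
\noindent\textbf{Roadmap:} Section~\ref{sec:lower} identifies the removable part of the variance and gives the lower bound. Section~\ref{sec:cc} presents CC-MinHash and the main result, Theorem~\ref{thm:main}. Section~\ref{sec:sb} treats large unions, and Section~\ref{sec:num} compares the constants. All proofs are in the Appendix.

\section{General Schemes: the Variance That No Correlation Removes}\label{sec:lower}

\begin{definition}
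A \textbf{scheme} is a tuple of random functions $h_1,\dots,h_K$ on the non-zero vectors of $\{0,1\}^D$, with any joint law, such that $\E[\hat J]=J$ for all pairs. In a \textbf{score scheme}, some public randomness is drawn first. Given it, the coordinates $x\in[D]$ draw i.i.d.\ vectors $(s_1(x),\dots,s_K(x))$ with continuous marginals, and $h_k(\bm v)$ is the non-zero coordinate of $\bm v$ with the largest score $s_k$.
\end{definition}

In a score scheme each $s_k$ orders $[D]$ uniformly at random, so each $h_k$ is an ordinary minwise hash and $\hat J$ is unbiased. Number the coordinates of the union $1,\dots,f$, and say that $i$ \emph{wins} hash $k$ if it has the largest $s_k$ among them. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and put
\[
X_k=\one\{1\text{ wins hash }k\}-\frac1f,\qquad \nu=\|X_k\|^2=\frac{f-1}{f^2}.
\]

\begin{lemma}\label{lem:var}
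The variance factor of a score scheme does not depend on $D$ or $a$. It equals
$\alpha(f)=\|\sum_kX_k\|^2/(K\nu)$.
\end{lemma}

When the scores are uniform on $[0,1]$, $X_k$ is the function $g(\bm s)=\one\{s_1=\max_is_i\}-1/f$ of the $f$ scores in hash $k$. Let $\phi(s)=s^{f-1}-1/f$ and
\[
A(s,s')=\frac12\sgn(s-s')\max(s,s')^{f-2}-\frac{f}{2(f-1)}\big(\phi(s)-\phi(s')\big).
\]
The additive part and the antisymmetric pair part of $g$ are
\[
g_1(\bm s)=\phi(s_1)-\frac1{f-1}\sum_{i=2}^f\phi(s_i),\qquad g_A(\bm s)=\sum_{i=2}^fA(s_1,s_i).
\]
The next lemma says that the rest of $g$ can never be negatively correlated between two hashes.

\begin{lemma}[Pairwise Inequality]\label{lem:pair}
Let $(S_i,S_i')$, $1\le i\le f$, be i.i.d.\ pairs with uniform marginals on $[0,1]$ and any joint law. Then
\[
\E[g(\bm S)g(\bm S')]\ \ge\ \E[g_1(\bm S)g_1(\bm S')]+\E[g_A(\bm S)g_A(\bm S')].
\]
Moreover, $\|g_1\|^2=\frac{f}{2f-1}\nu$ and $\|g_A\|^2=\frac1{4(2f-1)}$, so that $\nu-\|g_1\|^2-\|g_A\|^2=c_f\nu$.
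\end{lemma}

\begin{theorem}[Lower Bound]\label{thm:lower}
For every scheme and all $0<a<f\le D$, some $(D,f,a)$-data pair has
\[
Var[\hat J]\ \ge\ \left(c_f-\frac{Kf(f-1)}{2D}\right)\frac{J(1-J)}K .
\]
\end{theorem}

\section{CC-MinHash: Circulant MinHash with Correctors}\label{sec:cc}

To match Theorem~\ref{thm:lower}, we must cancel $g_1$ and $g_A$ while leaving the rest of $g$ almost uncorrelated. We first build one \emph{block} of hashes, and then assemble blocks.

Fix an odd prime $q$. Let $\cM$ be the set of polynomials $p\in\Fq[t]$ with $p(0)=1$. Put $|p|=q^{\deg p}$. Let $\chi(p)=\pm1$ if the leading coefficient of $p$ is $\pm1$, and $\chi(p)=0$ otherwise. Choose a finite set $\cP\subset\cM$ of monic irreducible polynomials and an integer $R\ge1$, and define
\[
\cF=\Big\{\prod_{p\in\cP}p^{e_p}:0\le e_p<R\Big\},\quad
\zeta=\prod_{p\in\cP}\Big(1-\frac1{|p|}\Big)^{-1},\quad
\eta=\frac1{(q\cdot q!)^2},\quad
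M=q\Big\lceil\frac{2\eta\zeta}{3q^2}\Big\rceil .
\]
We call $0,\dots,q-1$ the \emph{levels}. Let $\mathfrak S$ be the set of bijections from $\Fq$ to the levels. For a level $b$, for $\pi,\pi'\in\mathfrak S$ and for $y,z\in\Fq$, set
\begin{align*}
\kappa_b(i,j)&=\tfrac12\big(\one\{i=b>j\}-\one\{j=b>i\}\big),\\
m_b(\pi,\pi',y)&=\one\{\pi\ne\pi'\}\sum_{k\in\Fq}\kappa_b\big(\pi(k+y),\pi'(k)\big),\\
H_b(\pi,\pi',y,z)&=m_b(\pi,\pi',y+z)-m_b(\pi,\pi',y-z).
\end{align*}
The function $m_b$ describes the antisymmetric error of $q$ circulant shifts. Directly from the definition,
\begin{equation}\label{eq:m}
|m_b|\le\tfrac12,\qquad m_b(\pi',\pi,-y)=-m_b(\pi,\pi',y),\qquad \sum_ym_b(\pi,\pi',y)=0 .
\end{equation}

\begin{definition}\label{def:rule}
A \textbf{label} is a pair $(\pi,Z)$. Here $\pi$ is uniform in $\mathfrak S$, and $Z:\Fq[t]\to\Fq$ is an independent linear map whose values $Z(1),Z(t),Z(t^2),\dots$ are i.i.d.\ uniform.

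A \textbf{rule} of level $b$ consists of a map $\theta:\mathfrak S\to\Fq$ and two linear orders $\prec_0,\prec$ on $\Fq$. Its law has density
\begin{equation}\label{eq:density}
1-\eta\sum_{\pi,\pi'\in\mathfrak S}\ \sum_{d,d'\in\Fq}H_b\big(\pi,\pi',\theta(\pi')-\theta(\pi),d-d'\big)\sgn_\prec(d,d')
\end{equation}
relative to the uniform law, where $\sgn_\prec(d,d')$ is $1$, $0$ or $-1$ as $d\succ d'$, $d=d'$ or $d\prec d'$.

Given a rule and $n\in\cF$, the \textbf{key} of a label is the number in $[0,1]$ with the following base-$q$ digits: the $\prec_0$-rank of $Z(n)+\theta(\pi)$, and then the $\prec$-ranks of $Z(nt),Z(nt^2),\dots$. Ranks run from $0$ to $q-1$.
\end{definition}

Expression \eqref{eq:density} is non-negative because $|H_b|\le1$, and it has mean one because $\sgn_\prec$ has mean zero. For any fixed rule, the key is uniform on $[0,1]$.

\begin{algorithm}[h]
\textbf{Public randomness:} an independent rule of level $b$ for each $n\in\cF$ and $0\le b\le q-2$.

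\vspace{0.05in}
\textbf{Output:} $(q+1)|\cF|$ scores for one coordinate.

\vspace{0.05in}
Draw a label $(\pi,Z)$.

For each $n\in\cF$

\hspace{0.2in}\emph{Group $n$:} for each $k\in\Fq$, draw a \emph{jitter} $\xi$ uniform on $[0,1]$ and set $s_{n,k}\leftarrow\big(\pi(k+Z(n))+\xi\big)/q$.

\hspace{0.2in}\emph{Corrector $n$:} draw a \emph{cell} $I$ uniform in $\{0,\dots,M-1\}$, and let $b=\lfloor qI/M\rfloor$ be its level.

\hspace{0.4in}If $b\le q-2$, let $\xi$ be the key of $(\pi,Z)$ under rule $(n,b)$. Otherwise draw $\xi$ uniform on $[0,1]$.

\hspace{0.4in}Set $s_{n,*}\leftarrow(I+\xi)/M$.

End For
\caption{One block of CC-MinHash}\label{alg:block}
\end{algorithm}

The rules are designed so that corrector $n$ acts against the errors of many groups at once.

\begin{lemma}[Mean of a Tie-Break]\label{lem:tie}
Let $(\pi,Z)$ and $(\pi',Z')$ be independent labels, with keys $\xi,\xi'$ under rule $(n,b)$, and let $Y=Z-Z'$. Then, with convergence in $L^2$,
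\[
P[\xi>\xi'\mid\text{labels}]-\frac12=-\frac{2\eta}3\sum_{p\in\cM\setminus\{1\}}\frac{\chi(p)}{|p|}\,m_b\big(\pi,\pi',Y(np)\big).
\]
\end{lemma}

A typical group $n'\in\cF$ thus receives a correction of weight $1/|p|$ from corrector $n'/p$, for each divisor $p\neq1$ of $n'$. These weights add up to about $\zeta$, which can be made as large as we wish.

To state the outcome, let $T_n$ be the sum of the variables $X_k$ over group $n$, and let $C_n$ be the variable $X_k$ of corrector $n$. Put
\[
T=\sum_{n\in\cF}T_n,\qquad G=\sum_{n\in\cF}\E[C_n\mid\text{labels}],\qquad
\cE(f)=\frac{\|T+G\|^2-\|T\|^2}{|\cF|}.
\]
With $(\pi_i,Z_i)$ the label of coordinate $i$, define for every $n\in\cM$
\[
W_n=\sum_{i=2}^f\sum_{b=0}^{q-2}\omega_b\,m_b\big(\pi_1,\pi_i,Z_1(n)-Z_i(n)\big),\qquad
\omega_b=q\int_{b/q}^{(b+1)/q}s^{f-2}\,ds .
\]
For $n\in\cF$ this is the part of $T_n$ that we want to cancel. Finally, let $\Pi_m$ be the operator that averages a function over each of $m$ equal subintervals of $[0,1]$, in every variable.

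\begin{lemma}[Amplified Correction]\label{lem:amp}
For fixed $f$, $\|W_1\|^2/q\to\|g_A\|^2$ as $q\to\infty$. For every odd prime $q$ and every $f_0$, one can choose $\cP$ and $R$ so that
\begin{align}
\cE(f)&\le\tfrac12\|\Pi_q\phi\|^2 &&\text{for all }f\ge2,\label{eq:E1}\\
\cE(f)&\le\nu-\Big(1-\frac2{q(q-1)}\Big)\|W_1\|^2 &&\text{for }2\le f\le f_0.\label{eq:E2}
\end{align}
\end{lemma}

Algorithm~\ref{alg:cc} assembles the blocks. Its second step stratifies the jitters across groups, in the manner of SuperMinHash. That step is needed only for part (iii) of the main theorem.

\begin{algorithm}[h]
\textbf{Input:} a non-zero vector $\bm v\in\{0,1\}^D$. \hspace{0.2in}\textbf{Output:} $h_1(\bm v),\dots,h_K(\bm v)$.

\vspace{0.05in}
1. Take $\lfloor K/((q+1)|\cF|)\rfloor$ independent blocks. Give the remaining hashes independent uniform scores.

2. Number all groups $1,\dots,U$, and let $Q$ be the least prime with $Q\ge U$. For each level $b$, each coordinate draws an independent uniform affine bijection $\ell_b$ of $\mathbb Z_Q=\{0,\dots,Q-1\}$. In its score of level $b$ in group $j$, it replaces the jitter $\xi$ by $(\ell_b(j)+\xi)/Q$.

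3. For each of the $K$ scores, return the non-zero coordinate of $\bm v$ at which that score is largest.
\caption{CC-MinHash (steps 1 and 2 are shared by all data vectors)}\label{alg:cc}
\end{algorithm}

\begin{theorem}[Optimal Uniform Superiority]\label{thm:main}
For every $\varepsilon>0$ there are $q,\cP,R$ and $K_\varepsilon$ such that, for all $K\ge K_\varepsilon$ and all $D$, CC-MinHash is unbiased and its variance factor satisfies
\begin{itemize}
\item[(i)] $\alpha(f)<1$ for every $f\ge2$;
\item[(ii)] $\alpha(f)\le c_f+\varepsilon$ for $2\le f\le1/\varepsilon$;
\item[(iii)] $\alpha(f)\le\alpha_{SMH}(K,f)+\varepsilon$ for every $f\ge2$.
\end{itemize}
\end{theorem}

Part (i) is the guarantee of C-MinHash. By \eqref{eq:cmh}--\eqref{eq:cf}, part (ii) gives less than $3/4$ of the variance of C-MinHash and of SuperMinHash for any fixed $f$, once $\varepsilon$ is small and $K$ is large. Together with Theorem~\ref{thm:lower}, it proves the first line of \eqref{eq:summary}. Part (iii) says that this gain costs essentially nothing, relative to SuperMinHash, at any other sparsity.

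C-MinHash stores $O(D\log D)$ random bits for any $K\le D$. The same order suffices here.

\begin{proposition}[Storage]\label{prop:storage}
The conclusions of Theorem~\ref{thm:main} (for $f\le D$) are achieved by a scheme that stores one uniform permutation of $[D]$ and $O_\varepsilon(D\log(DK))$ further bits.
\end{proposition}

\begin{remark}
The proof gives an extremely large $K_\varepsilon$, and a correspondingly large constant in Proposition~\ref{prop:storage}. Theorem~\ref{thm:main} identifies the optimal variance, but we do not propose CC-MinHash for practical values of $K$.
\end{remark}

\section{SB-MinHash: Stick-Breaking Scores for Large Unions}\label{sec:sb}

Now let $f/K\to\lambda\ge1$. A coordinate wins $1/\lambda$ hashes on average, and we want its conditional expected number of wins, given its own scores, to vary as little as possible. Algorithm~\ref{alg:sb} gives each coordinate either one large weight or many small weights with an almost constant sum. Couplings of this shape are known from convex minimization with given marginals \citep{WW11}. We realize the constant sum by classical uniform stick-breaking.

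\begin{algorithm}[h]
\textbf{Input:} $K$ and $\lambda\ge1$. Let $\vartheta=e^{1-\lambda}$. \hspace{0.2in}\textbf{Output:} $K$ scores for one coordinate.

\vspace{0.05in}
With probability $1-1/\lambda$, create one weight $e^{-z}$, with $z$ uniform on $[0,\lambda-1]$.

Otherwise create $K$ weights $\vartheta y_1,\dots,\vartheta y_K$, where $y_j=u_j\prod_{i<j}(1-u_i)$ and the $u_i$ are i.i.d.\ uniform on $[0,1]$.

Assign the weights as scores to hashes by a uniformly random injection.

Give every other hash an independent score, uniform on $(-1,0)$.
\caption{SB-MinHash}\label{alg:sb}
\end{algorithm}

\begin{theorem}[Optimal Variance for Large Unions]\label{thm:sb}
Let $K\to\infty$ and $f/K\to\lambda\in[1,\infty)$, and put $c^*(\lambda)=1-\frac1\lambda+\frac12e^{2-2\lambda}$. Then SB-MinHash has $\alpha(f)\to c^*(\lambda)$. If also $D/K^3\to\infty$, then for every scheme and every $0<a<f$, some $(D,f,a)$-data pair has variance factor at least $c^*(\lambda)-o(1)$.
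\end{theorem}

This value is strictly below that of SuperMinHash for every $\lambda\ge1$. Indeed, $c^*(\lambda)<1-\tanh(\lambda/2)/\lambda$ is equivalent to $\lambda e^{2-\lambda}+\lambda e^{2-2\lambda}<4$, and the left side decreases from $e+1$ on $[1,\infty)$. Unlike CC-MinHash, this scheme is tuned to the union size through $\lambda$.

\section{Numerical Comparison}\label{sec:num}

Table~\ref{tab} evaluates the limits \eqref{eq:smh} and \eqref{eq:summary}. The entries come from the formulas; no simulation is involved.

\begin{table}[h]
\centering
\begin{tabular}{lcccccccc}
\toprule
&\multicolumn{4}{c}{fixed $f$}&\multicolumn{4}{c}{$\lambda=f/K$}\\
\cmidrule(lr){2-5}\cmidrule(lr){6-9}
&3&5&10&100&1&1.5&2&3\\
\midrule
SuperMinHash&0.400&0.444&0.474&0.497&0.538&0.577&0.619&0.698\\
This paper (optimal)&0.175&0.271&0.327&0.371&0.500&0.517&0.568&0.676\\
\bottomrule
\end{tabular}
\caption{Limiting variance factors; MinHash has factor $1$. For fixed $f$, C-MinHash reaches the first row when $K\sim D$, and its factor tends to $1$ when $K/D\to0$.}\label{tab}
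\end{table}

\section{Conclusion}

C-MinHash showed that correlating the permutations of MinHash can lower the variance on every data pair. We have found the limit of this idea in two regimes. For sparse pairs the optimal factor is $c_f$, which tends to $3/8$, and it is compatible with uniform superiority. For unions of size $\lambda K$ with $\lambda\ge1$, it is $1-1/\lambda+e^{2-2\lambda}/2$.

The lower bounds concern the collision estimator \eqref{eq:est} in high dimension. They do not cover estimators that use the hash values in other ways, or $K$ comparable to $D$. We have not determined how fast $f$ may grow with $K$ while $3/8$ remains attainable, or how closely it can be approached with a moderate number of hashes.

\newpage
\appendix
\noindent\textbf{\LARGE Appendix}

\section{Proofs of Technical Results}

\paragraph{Notations.} $N_i$ is the number of hashes won by coordinate $i$ of the union. For two uniform scores $S,S'$ of one coordinate, $F(s,s')=P[S<s,S'<s']$. Conditioning on the scores of coordinate $1$ gives
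\begin{equation}\label{eq:both}
\E[g(\bm S)g(\bm S')]=\E\big[F(S,S')^{f-1}\big]-f^{-2}.
\end{equation}
We also use $\|\phi\|^2=\frac{(f-1)^2}{f^2(2f-1)}=\frac{f-1}{2f-1}\nu$.

\subsection{Proof of Lemma~\ref{lem:var}}

A hash collides exactly when its winner lies in the intersection, so $K\hat J$ is a sum of $a$ of the $N_i$. The $N_i$ are exchangeable and sum to $K$, whence $Cov(N_1,N_2)=-Var[N_1]/(f-1)$. Therefore
\[
Var[K\hat J]=\frac{a(f-a)}{f-1}Var[N_1]=\frac{J(1-J)}\nu\Big\|\sum_kX_k\Big\|^2,
\]
which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:pair}}

Let $\Gamma(s,s')=s^{f-2}\one\{s'<s\}$. Its mean over $s'$ is $1/f+\phi(s)$, and its mean over $s$ is $1/f-\phi(s')/(f-1)$. Hence, almost everywhere,
\begin{equation}\label{eq:gamma}
\Gamma(s,s')=\frac1f+\phi(s)-\frac{\phi(s')}{f-1}+A(s,s')+B(s,s'),
\end{equation}
where $A$ is antisymmetric, $B$ is symmetric, and both have mean zero in each variable. The kernel $B$ is obtained by centering $\frac12\max(s,s')^{f-2}$ in both variables. So $B=0$ if $f=2$, and otherwise
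\[
B(s,s')=-\frac{f-2}2\int_0^1\psi_z(s)\psi_z(s')z^{f-3}\,dz,\qquad\psi_z(s)=\one\{s\le z\}-z .
\]
It follows that $\beta:=\E[B(S_1,S_2)B(S_1',S_2')]$ is a non-negative mixture of the squares $(\E[\psi_z(S)\psi_{z'}(S')])^2$. Thus $\beta\ge0$.

Let $c=\E[\phi(S)\phi(S')]$ and $\gamma=\E[A(S_1,S_2)A(S_1',S_2')]$. Expand $\Gamma(S_1,S_2)\Gamma(S_1',S_2')$ by \eqref{eq:gamma}. The products of $A$ with $B$ have mean zero by exchanging the indices $1$ and $2$. The other cross terms have mean zero by centering. We get
\[
\E\big[(SS')^{f-2}F(S,S')\big]=\E[\Gamma(S_1,S_2)\Gamma(S_1',S_2')]=f^{-2}+c+\frac c{(f-1)^2}+\gamma+\beta .
\]
By convexity, $F^{f-1}\ge(f-1)(SS')^{f-2}F-(f-2)(SS')^{f-1}$. Since $\E[(SS')^{f-1}]=f^{-2}+c$, equation \eqref{eq:both} yields
\[
\E[g(\bm S)g(\bm S')]\ge\frac f{f-1}\,c+(f-1)\gamma .
\]
The two terms on the right are $\E[g_1(\bm S)g_1(\bm S')]$ and $\E[g_A(\bm S)g_A(\bm S')]$.

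For the norms, $\|g_1\|^2=\frac f{f-1}\|\phi\|^2$ and $\|g_A\|^2=(f-1)\|A\|^2$. By Pythagoras,
\[
\|A\|^2=\frac14\E\big[\max(S_1,S_2)^{2f-4}\big]-\frac{2f^2\|\phi\|^2}{4(f-1)^2}
=\frac1{4(f-1)}-\frac1{2(2f-1)}=\frac1{4(f-1)(2f-1)} .
\]
The stated values follow. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{Step 1. Every scheme comes from $K$ orders.} For sampling schemes this fact is due to \citet{BM01}. We include an argument for our setting. Identify vectors with their supports. Fix $k$, and write $V\sim V'$ if $h_k(V)=h_k(V')$. The quantity
\[
\one\{V\not\sim V\cup V'\}+\one\{V'\not\sim V\cup V'\}-\one\{V\not\sim V'\}
\]
is non-negative. By unbiasedness, its average over $k$ has expectation
$(|V'\setminus V|+|V\setminus V'|-|V\triangle V'|)/|V\cup V'|=0$.
So almost surely, for all $k,V,V'$, the set $V\cup V'$ collides with $V$ or with $V'$. Also, disjoint sets almost surely never collide.

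By induction on $|V|$, each $V$ collides with a unique singleton $\{x(V)\}$, and $x(V)\in V$. Hence $V\sim V'$ if and only if $x(V)=x(V')$. If $x(V)\in V'\subsetneq V$, then $x(V)\in\{x(V'),x(V\setminus V')\}$ forces $x(V')=x(V)$. List $x_1=x([D])$, $x_2=x([D]\setminus\{x_1\})$, and so on. Then $x(V)$ is the first element of $V$ in this list.

\vspace{0.05in}
\noindent\textbf{Step 2. Averaging over data pairs.} Fix the $K$ orders. Take $\bm v$ to be a uniform $f$-subset of $[D]$ and $\bm w$ a uniform $a$-subset of it. The computation in Lemma~\ref{lem:var} gives
\[
\E[(\hat J-J)^2]=\frac{J(1-J)}K\,\E[\Psi],\qquad
\Psi=\frac f{(f-1)K}\sum_{i=1}^f\Big(N_i-\frac Kf\Big)^2\in[0,K].
\]
Now draw $f$ elements of $[D]$ \emph{with} replacement. A draw that is $r$-th in order $k$ gets the score $(D-r+\xi)/D$ in hash $k$, with a fresh uniform $\xi\in[0,1]$. These are i.i.d.\ score vectors with uniform marginals. Their variance factor $\alpha'$ is the mean of $\Psi$ in this second experiment. Conditioned on distinct draws, the two experiments agree. Thus
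\begin{equation}\label{eq:transfer}
\alpha'\le\E[\Psi]+K\binom f2\Big/D .
\end{equation}
Let $\bm S^k$ be the $f$ scores in hash $k$. Applying Lemma~\ref{lem:pair} to all pairs of distinct hashes,
\[
K\nu\alpha'=\Big\|\sum_kg(\bm S^k)\Big\|^2\ge\Big\|\sum_kg_1(\bm S^k)\Big\|^2+\Big\|\sum_kg_A(\bm S^k)\Big\|^2+Kc_f\nu\ge Kc_f\nu .
\]
So $\E[\Psi]\ge c_f-K\binom f2/D$. Average over the orders, and choose a data pair whose variance is at least the average. \qed

\subsection{Facts on Stratified Scores}\label{app:latin}

A \emph{Latin sample} of size $m$ gives a coordinate the scores $(\pi(k)+\xi_k)/m$, where $\pi$ is a uniform bijection onto $\{0,\dots,m-1\}$ and the jitters are independent and uniform. SuperMinHash is the case $m=K$, up to reflection. Each group of Algorithm~\ref{alg:block} is the case $m=q$. For two scores of one Latin sample,
\begin{equation}\label{eq:latincov}
Cov\big(\psi(S),\psi'(S')\big)=-\frac{\langle\psi,(\Pi_m-\Pi_1)\psi'\rangle}{m-1}.
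\end{equation}
Let $\psi=\sum_{j\ge1}\psi_j$ be the Hoeffding decomposition of a centered function of $f$ variables. Here $\psi_j$ is a sum of functions of $j$ variables, each with mean zero in each of its variables. Applying \eqref{eq:latincov} in every variable gives
\begin{equation}\label{eq:latin}
\Big\|\sum_{k=1}^m\psi(\bm S^k)\Big\|^2=m\|\psi\|^2+m(m-1)\sum_{j\ge1}\Big(\frac{-1}{m-1}\Big)^j\|\Pi_m\psi_j\|^2 .
\end{equation}
Put $\rho(m,f)=\|\Pi_m\phi\|^2/\nu\in[0,1]$. Taking $\psi=g$, we obtain
\begin{equation}\label{eq:smhrho}
\Big|\alpha_{SMH}(m,f)-1+\frac f{f-1}\rho(m,f)\Big|\le\frac1{m-1}.
\end{equation}
For fixed $f$, $\rho(m,f)\to\frac{f-1}{2f-1}$ as $m\to\infty$. Explicitly,
\begin{equation}\label{eq:delta}
f^2\|\Pi_m\phi\|^2=m\sum_{i=0}^{m-1}\Delta_i^2-1,\qquad\Delta_i=\Big(1-\frac im\Big)^f-\Big(1-\frac{i+1}m\Big)^f .
\end{equation}
For fixed $m\ge2$, this is positive for all $f\ge2$ and tends to $m-1$ as $f\to\infty$. We also have
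\begin{equation}\label{eq:rho}
\rho(m,f)-\rho_\infty(f/m)\to0\quad\text{as }\min(m,f)\to\infty,\qquad\rho_\infty(\lambda)=\frac{\tanh(\lambda/2)}\lambda\le\frac12 .
\end{equation}
To see this, pass to a subsequence with $f/m\to\lambda\in[0,\infty]$.
\begin{itemize}
\item If $\lambda=\infty$, then $\rho\le m/(f-1)\to0$.
\item If $0<\lambda<\infty$, then $\Delta_i\to e^{-i\lambda}(1-e^{-\lambda})$ and $\Delta_i\le e^{-if/m}$, so $\sum_i\Delta_i^2\to\tanh(\lambda/2)$.
\item If $\lambda=0$, then $\|\phi-\Pi_m\phi\|^2\le\|\phi'\|^2/m^2\le f/m^2=o(\nu)$, so $\rho\to1/2$.
\end{itemize}
These facts prove \eqref{eq:smh}.

Finally, suppose that $Cov(\psi(S),\psi'(S'))\le0$ for all non-decreasing $\psi,\psi'$. Then $F(s,s')\le ss'$, and \eqref{eq:both} gives
\begin{equation}\label{eq:nqd}
\E[g(\bm S)g(\bm S')]\le\E[\phi(S)\phi(S')].
\end{equation}
The hypothesis holds for \eqref{eq:latincov}, by Chebyshev's sum inequality. Hence one group satisfies
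\begin{equation}\label{eq:T1}
\|T_1\|^2\le q\nu-q\|\Pi_q\phi\|^2,\qquad\lim_{q\to\infty}\|T_1\|^2/q=\nu-\|g_1\|^2\quad(f\text{ fixed}),
\end{equation}
where the limit comes from \eqref{eq:latin}.

\subsection{Proof of Lemma~\ref{lem:tie}}

By \eqref{eq:m}, $H_b(\pi,\pi',y,z)$ is odd in $z$, sums to zero over $y$, and equals $H_b(\pi',\pi,-y,z)$. We claim that for fixed $\pi,\pi',y,d,d'$, a random rule of level $b$ satisfies
\begin{equation}\label{eq:rulemean}
\E\big[\one\{\theta(\pi')-\theta(\pi)=y\}\sgn_\prec(d,d')\big]=-\frac{4\eta}{3q}H_b(\pi,\pi',y,d-d').
\end{equation}
We may assume $d\ne d'$. We integrate against \eqref{eq:density} under the uniform law. The constant term contributes zero.

First average over $\prec$. For distinct $d,d',e$ we have $\E[\sgn_\prec(d,d')\sgn_\prec(d,e)]=1/3$. So, for an antisymmetric matrix $L$ with zero row sums,
\[
\E\Big[\sgn_\prec(d,d')\sum_{e,e'}L(e,e')\sgn_\prec(e,e')\Big]
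=2L(d,d')+\frac23\sum_{e\ne d,d'}\big(L(d,e)+L(e,d')\big)=\frac23L(d,d').
\]
Any odd function of $e-e'$ is such a matrix. The left side of \eqref{eq:rulemean} therefore equals
\[
-\frac{2\eta}3\sum_{\sigma,\sigma'\in\mathfrak S}\E\big[\one\{\theta(\pi')-\theta(\pi)=y\}\,H_b(\sigma,\sigma',\theta(\sigma')-\theta(\sigma),d-d')\big],
\]
with $\theta$ uniform. Terms with $\sigma=\sigma'$ are zero. If $\sigma\ne\sigma'$ and $\{\sigma,\sigma'\}\ne\{\pi,\pi'\}$, then $\theta(\sigma')-\theta(\sigma)$ is uniform and independent of the indicator, so the term is zero. If $\pi=\pi'$, nothing remains and both sides of \eqref{eq:rulemean} vanish. Otherwise two terms remain, each equal to $H_b(\pi,\pi',y,d-d')/q$. This proves the claim.

Let $Y_j=Y(nt^j)$. The digits number $0$ of the two keys agree exactly when $\theta(\pi')-\theta(\pi)=Y_0$. A disagreement there contributes zero to the mean of $\sgn(\xi-\xi')$, because $\prec_0$ is uniform and independent of $(\theta,\prec)$. Splitting by the first digit that differs, we get
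\[
\E[\sgn(\xi-\xi')\mid\text{labels}]=-\frac{4\eta}{3q}\sum_{j\ge1}\one\{Y_1=\dots=Y_{j-1}=0\}\,H_b(\pi,\pi',Y_0,Y_j).
\]
Since $m_b$ sums to zero in its last argument,
\[
\one\{Y_1=\dots=Y_{j-1}=0\}\,m_b(\pi,\pi',Y_0\pm Y_j)
=q^{1-j}\sum_{c_1,\dots,c_{j-1}\in\Fq}m_b\Big(\pi,\pi',Y_0+\sum_{i=1}^{j-1}c_iY_i\pm Y_j\Big).
\]
The last argument on the right is $Y(np)$, where $p$ runs over the elements of $\cM$ of degree $j$ with leading coefficient $\pm1$. Substituting and dividing by two gives the stated series.

Distinct elements of $\cM$ are linearly independent, since their constant terms agree. So, given $\pi,\pi'$, the terms of the series are centered and pairwise independent. The series converges in $L^2$ because
\begin{equation}\label{eq:chi}
\sum_{p\in\cM\setminus\{1\}}\frac{\chi(p)^2}{|p|^2}=\sum_{j\ge1}2q^{j-1}q^{-2j}=\frac2{q(q-1)} .
\end{equation}
This finishes the proof. \qed

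\subsection{Proof of Lemma~\ref{lem:amp}}

\textbf{Step 1. The variables $W_n$.} Condition on $\pi_1,\dots,\pi_f$. For distinct $n,n'\in\cM$, the vectors $(Z_i(n))_i$ and $(Z_i(n'))_i$ are independent and uniform. Both $T_n$ and $W_n$ have conditional mean zero. Hence variables $T_n$ or $W_n$ with different indices are orthogonal. Their norms do not depend on $n$.

Fix $n\in\cF$, and call $(\pi_i,Z_i(n))$ the state of coordinate $i$. Given the states of $1$ and $i$, the conditional mean of $T_n$ is the sum over $k$ of $\Pi_q\Gamma-1/f$, evaluated at the levels $\pi_1(k+Z_1(n))$ and $\pi_i(k+Z_i(n))$. The antisymmetric part of $\Pi_q\Gamma$ is $\sum_{b=0}^{q-1}\omega_b\kappa_b$. The term $b=q-1$ sums to zero over $k$, since $\kappa_{q-1}(j,j')=\frac12(\one\{j=q-1\}-\one\{j'=q-1\})$.

So the $i$-th summand of $W_n$ is the part of this conditional mean that is antisymmetric in the two states, multiplied by $\one\{\pi_1\ne\pi_i\}$. Its inner product with $T_n$ is therefore its own squared norm. The summands are mutually orthogonal by \eqref{eq:m}. Thus
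\begin{equation}\label{eq:TW}
\langle T_n,W_n\rangle=\|W_n\|^2 .
\end{equation}
The kernel $\sum_b\omega_b\kappa_b$ differs from $\Pi_qA$ by additive terms, which also cancel in the sum over $k$. By \eqref{eq:latin}, each summand without its indicator has squared norm $\frac{q^2}{q-1}\|\Pi_qA\|^2$. The indicator changes this by at most $q^2/q!$. Hence $\|W_1\|^2/q\to(f-1)\|A\|^2=\|g_A\|^2$.

\vspace{0.05in}
\noindent\textbf{Step 2. A GCD bound for ties.} For $\Omega\subseteq[f]$ with $1\in\Omega$ and $|\Omega|\ge2$, let
\[
\tau_{n,b,\Omega}=P[1\text{ has the largest key in }\Omega\text{ under rule }(n,b)\mid\text{labels}]-\frac1{|\Omega|}.
\]
The probability that the highest occupied cell of a corrector has level $b$ and contains exactly $\Omega$ is
\[
\beta_{b,|\Omega|}=\sum_{I:\lfloor qI/M\rfloor=b}M^{-|\Omega|}(I/M)^{f-|\Omega|}.
\]
If every tie between cells were broken uniformly, coordinate $1$ would win with probability $1/f$. Ties at level $q-1$ are broken uniformly. Consequently,
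\begin{equation}\label{eq:G}
G=\sum_{b\le q-2}\ \sum_\Omega\beta_{b,|\Omega|}\sum_{n\in\cF}\tau_{n,b,\Omega}.
\end{equation}
We claim that
\begin{equation}\label{eq:gcd}
\Big\|\sum_{n\in\cF}\tau_{n,b,\Omega}\Big\|\le\binom{|\Omega|}2\zeta\,|\cF|^{1/2}.
\end{equation}
Let $\cN$ be the multiplicative monoid generated by $\cP$, so that $\sum_{u\in\cN}1/|u|=\zeta$. For distinct $n,n'\in\cF$, put $u=n/\gcd(n,n')$ and $u'=n'/\gcd(n,n')$. Fix the two rules and all $\pi_i$. The two keys of coordinate $i$ depend only on the restrictions of $Z_i$ to the ideals $(n)$ and $(n')$, respectively.

Condition on the restrictions of all $Z_i$ to $(n)\cap(n')=(nu')$. The two families of keys are then independent. The polynomials $nt^j$, $0\le j<\deg u'$, are linearly independent modulo $(nu')$. So the first $\deg u'$ digits of the keys for $n$ are still i.i.d.\ uniform. These prefixes are distinct within $\Omega$ except with probability at most $\binom{|\Omega|}2/|u'|$, and when they are distinct the winner is uniform in $\Omega$. The conditional probability that $1$ wins is thus within $\binom{|\Omega|}2/|u'|$ of $1/|\Omega|$. The same holds for $n'$, with $u$ in place of $u'$. Hence
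\[
|\langle\tau_{n,b,\Omega},\tau_{n',b,\Omega}\rangle|\le\binom{|\Omega|}2^2\frac1{|u||u'|}.
\]
This bound is trivial for $n=n'$. For fixed $n$, the pair $(u,u')\in\cN^2$ determines $n'$, so summation gives \eqref{eq:gcd}.

\vspace{0.05in}
\noindent\textbf{Step 3. Large $f$.} The sum $\sum_{b\le q-2}\sum_\Omega\beta_{b,|\Omega|}\binom{|\Omega|}2$ is at most the expected number of pairs that share a cell while no other coordinate has level $q-1$. This is at most $f^2M^{-1}(1-1/q)^{f-2}$. Since $\zeta/M\le3q/(2\eta)$, equations \eqref{eq:G} and \eqref{eq:gcd} give
\[
\|G\|\le\frac{3q}{2\eta}f^2(1-1/q)^{f-2}|\cF|^{1/2}.
\]
Also $\|T\|^2\le q|\cF|$ by \eqref{eq:T1}. So $|\cE(f)|$ is exponentially small in $f$, uniformly in $\cP$ and $R$. On the other hand, $\|\Pi_q\phi\|^2\sim(q-1)/f^2$ by \eqref{eq:delta}. Therefore \eqref{eq:E1} holds for all $f>f_1$, where $f_1$ depends only on $q$.

\vspace{0.05in}
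\noindent\textbf{Step 4. $\zeta$ is unbounded.} The field $\mathbb F_{q^d}$ has $(q^d-1)/(q-1)\ge q^{d-1}$ elements of norm $(-1)^d$ over $\Fq$. At most $2q^{d/2}$ of them lie in proper subfields containing $\Fq$. The minimal polynomial of any other one has degree $d$ and constant term $1$. So the sum of $1/|p|$ over the monic irreducibles in $\cM$ is at least $\sum_d(q^{-1}-2q^{-d/2})/d=\infty$. We may therefore let $\zeta\to\infty$ by enlarging $\cP$. In that limit,
\begin{equation}\label{eq:M}
\frac{2\eta\zeta}{3qM}\to1 .
\end{equation}

\noindent\textbf{Step 5. Bounded $f$.} Fix $q$ and $f$. We have $\beta_{b,j}\le M^{-2}$ for $j\ge3$. Comparing a monotone Riemann sum with its integral gives $|\beta_{b,2}-\omega_b/(qM)|\le M^{-2}$. By \eqref{eq:G}, \eqref{eq:gcd} and Lemma~\ref{lem:tie},
\begin{equation}\label{eq:G2}
G=-\frac{2\eta}{3qM}\sum_{n\in\cF}\sum_{p\in\cM}\frac{\chi(p)}{|p|}W_{np}+G',\qquad
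\|G'\|=O_{q,f}\big(\zeta M^{-2}+M^{-1}\big)|\cF|^{1/2}.
\end{equation}
The term $M^{-1}$ accounts for including $p=1$ in the sum. By \eqref{eq:M}, $\|G'\|=O_{q,f}(1/\zeta)|\cF|^{1/2}$.

Each $p\in\cM$ factors uniquely as $p=ur$, where $u\in\cN$ and $r\in\cM$ has no factor in $\cP$. Since $u$ is monic, $\chi(p)=\chi(r)$. The double sum in \eqref{eq:G2} is thus
\[
\sum_r\frac{\chi(r)}{|r|}\sum_{u\in\cN}\frac1{|u|}\sum_{n\in u\cF}W_{nr},
\]
and the terms for different $r$ involve disjoint sets of the orthogonal variables $W_n$. Let $V_r=\sum_{n\in\cF}W_{nr}$. For every $r$,
\[
\Big\|\sum_{u\in\cN}\frac1{|u|}\sum_{n\in u\cF}W_{nr}-\zeta V_r\Big\|
\le\|W_1\|\sum_{u\in\cN}\frac{|u\cF\triangle\cF|^{1/2}}{|u|}.
\]
For fixed $\cP$ and $u$, the ratio $|u\cF\triangle\cF|/|\cF|$ is at most $2$. It tends to $0$ as $R\to\infty$, because multiplication by $u$ translates a box of exponents of side $R$. By dominated convergence, the right side above is $o(|\cF|^{1/2})$. Combine this with \eqref{eq:chi}, \eqref{eq:M} and \eqref{eq:G2}. Letting first $R\to\infty$ and then $\zeta\to\infty$,
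\[
|\cF|^{-1/2}\Big\|G+V_1+\sum_{r\ne1}\frac{\chi(r)}{|r|}V_r\Big\|\to0 .
\]
By Step 1, $\langle T,V_1\rangle=\|V_r\|^2=|\cF|\|W_1\|^2$ for all $r$, and $\langle T,V_r\rangle=0$ for $r\ne1$. Using \eqref{eq:chi} once more,
\[
\limsup_{\zeta\to\infty}\limsup_{R\to\infty}\cE(f)\le-2\|W_1\|^2+\Big(1+\frac2{q(q-1)}\Big)\|W_1\|^2
=-\Big(1-\frac2{q(q-1)}\Big)\|W_1\|^2\le0 .
\]
Both $\nu$ and $\|\Pi_q\phi\|^2$ are positive. So one choice of $\cP$ and $R$ gives \eqref{eq:E1} and \eqref{eq:E2} for the finitely many $f\le\max(f_0,f_1)$. Step 3 covers all other $f$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

CC-MinHash is a score scheme, so it is unbiased and Lemma~\ref{lem:var} applies.

Consider first one block, before step 2 of Algorithm~\ref{alg:cc}. Given the labels, the correctors are independent of each other and of $T$. Hence
\[
\Big\|T+\sum_nC_n\Big\|^2\le\|T+G\|^2+|\cF|\nu=|\cF|\big(\|T_1\|^2+\cE(f)+\nu\big).
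\]
Different blocks and the leftover hashes are independent, so their contributions add.

After step 2, the jitters within any one group are still i.i.d.\ uniform, and they are independent of the labels and the correctors. So step 2 changes the joint law of two hashes only when they lie in two different groups. Such hashes were uncorrelated before. Afterwards, the two levels of a coordinate are independent and uniform. The two jitters are independent if the levels differ, and they are distributed as two scores of a Latin sample of size $Q$ if the levels agree. Thus
\[
Cov\big(\psi(S),\psi'(S')\big)=-\frac{\langle\psi,(\Pi_{qQ}-\Pi_q)\psi'\rangle}{q(Q-1)}.
\]
This is non-positive for non-decreasing $\psi,\psi'$, by Chebyshev's sum inequality within each level. So \eqref{eq:nqd} applies to these $q^2U(U-1)$ ordered pairs of hashes, and
\begin{equation}\label{eq:total}
K\nu\,\alpha(f)\le(K-qU)\nu+U\big(\|T_1\|^2+\cE(f)\big)-qU\frac{U-1}{Q-1}\|(\Pi_{qQ}-\Pi_q)\phi\|^2 .
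\end{equation}

We now choose the parameters. By \eqref{eq:rho}, there is an integer $f_0\ge5/\varepsilon$ such that $|\rho(m,f)-\rho_\infty(f/m)|\le\varepsilon/5$ whenever $m,f\ge f_0$. For fixed $f$, \eqref{eq:T1} and Lemmas~\ref{lem:pair} and~\ref{lem:amp} show that
\begin{equation}\label{eq:limit}
\frac{2\nu+\|T_1\|^2-\big(1-\frac2{q(q-1)}\big)\|W_1\|^2}{(q+1)\nu}\longrightarrow\frac{\nu-\|g_1\|^2-\|g_A\|^2}\nu=c_f\qquad(q\to\infty).
\end{equation}
The left side does not depend on $\cP$ or $R$. Choose an odd prime $q\ge10/\varepsilon$ for which it is at most $c_f+\varepsilon/2$ for all $f\le f_0$. Then take $\cP$ and $R$ from Lemma~\ref{lem:amp}. As $K\to\infty$ we have $U/K\to1/(q+1)$, and $Q/U\to1$ by the prime number theorem.

\vspace{0.05in}
\noindent\textbf{(i)} Insert \eqref{eq:T1} and \eqref{eq:E1} into \eqref{eq:total}, and use $\|\Pi_{qQ}\phi\|^2=\|\Pi_q\phi\|^2+\|(\Pi_{qQ}-\Pi_q)\phi\|^2$. For $U\ge2$ and every $f\ge2$,
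\begin{equation}\label{eq:allf}
\alpha(f)\le1-\frac{(q-\frac12)U}K\cdot\frac{U-1}{Q-1}\,\rho(qQ,f)<1 .
\end{equation}

\noindent\textbf{(ii)} For $f\le f_0$, \eqref{eq:total} and \eqref{eq:E2} show that $\limsup_{K\to\infty}\alpha(f)$ is at most the left side of \eqref{eq:limit}. So $\alpha(f)\le c_f+\varepsilon$ for all $f\le f_0$ once $K$ is large.

\vspace{0.05in}
\noindent\textbf{(iii)} For $f\le f_0$ this follows from the previous line, since $\alpha_{SMH}(K,f)\to\frac{f-1}{2f-1}>c_f$. Let $f>f_0$. For large $K$ we have $f_0\le qQ\le K$. Since $\tanh$ is increasing, $\rho_\infty(f/(qQ))\ge(qQ/K)\rho_\infty(f/K)$. The product of $qQ/K$ and the coefficient of $\rho$ in \eqref{eq:allf} tends to $q(q-\frac12)/(q+1)^2>1-3/q$. Hence, for large $K$ and all $f>f_0$,
\[
\alpha(f)\le1-\rho_\infty(f/K)+\frac\varepsilon5+\frac2q,\qquad
\alpha_{SMH}(K,f)\ge1-\rho_\infty(f/K)-\frac\varepsilon5-\frac1{f_0}-\frac1{K-1}.
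\]
The second inequality comes from \eqref{eq:smhrho}. The difference is at most $\varepsilon$ when $K\ge1+5/\varepsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:storage}}

Apply Theorem~\ref{thm:main} with $\varepsilon/2$. By \eqref{eq:allf}, \eqref{eq:delta} and $\rho(qQ,f)\ge\rho(q,f)$, there is $\delta=\delta(\varepsilon)>0$ with $\alpha(f)\le1-\delta/D$ for all $2\le f\le D$.

Truncate every key and every uniform real variable to $L$ base-$q$ digits. Break the resulting ties by one independent uniform permutation of $[D]$. The coordinates remain exchangeable, so $\hat J$ remains unbiased and the formula of Lemma~\ref{lem:var} still holds. On a given union, some winner changes with probability at most $KD^2q^{-L}$. Since $|\sum_kX_k|\le K$ and $1/\nu\le2D$, the variance factor changes by at most $2K^2D^3q^{-L}$. Some $L=O_\varepsilon(\log(DK))$ makes this less than $\min(\varepsilon/2,\delta/D)$, which preserves (i)--(iii).

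The variance depends only on the joint laws of pairs of hashes. So the blocks and leftover hashes need only be pairwise independent. The private randomness of one coordinate in one block is now a function of $O_\varepsilon(1)$ independent uniform elements of finite fields. Each field may be taken of size at least $K$ and at most $2^{O_\varepsilon(\log(DK))}$. For each field, store two independent uniform elements $x,y$, and give $x+jy$ to the block (or leftover hash) indexed by the field element $j$. These values are uniform and pairwise independent. The rules have rational probabilities that depend only on $q$, so they can be generated in the same way. The maps $\ell_b$ take $O(q\log K)$ bits per coordinate. \qed

\subsection{Proof of Theorem~\ref{thm:sb}}

Since $\E[N_1]=K/f\to1/\lambda$ and $K\nu\to1/\lambda$, Lemma~\ref{lem:var} gives
\[
\alpha(f)=(\lambda+o(1))\,\E[N_1(N_1-1)]+1-\frac1\lambda+o(1).
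\]
So we must show that the optimal limit of $\E[N_1(N_1-1)]$ is $\vartheta^2/(2\lambda)$.

\vspace{0.05in}
\noindent\textbf{Lower bound.} By Appendix~\ref{app:lower}, and since the last term of \eqref{eq:transfer} is now $o(1)$, it suffices to treat i.i.d.\ score vectors with uniform marginals. Let $S_1,\dots,S_K$ here denote the scores of coordinate $1$. Put $p_k=S_k^{f-1}$ and $\Phi=\sum_kp_k$.

For any two hashes, $F(s,s')\ge s+s'-1=ss'-(1-s)(1-s')$. If $p_k,p_l\ge f^{-3}$, then $1-S_k$ and $1-S_l$ are at most $3\ln f/(f-1)$, and so $F(S_k,S_l)^{f-1}\ge(1-O(\ln^2f/f))p_kp_l$. Otherwise $p_kp_l\le f^{-3}$. Summing over $k\ne l$,
\[
\E[N_1(N_1-1)]\ge(1-o(1))\Big(\E[\Phi^2]-\frac K{2f-1}\Big)-K^2f^{-3}.
\]
Next, $\sum_k(p_k-\vartheta)_+\le(\Phi-\vartheta)_+$, which implies $\Phi^2\ge2\vartheta\Phi-\vartheta^2+\sum_k(p_k-\vartheta)_+^2$. The density of $p_k$ is $p^{1/(f-1)-1}/(f-1)$. Using $\ln(1/\vartheta)=\lambda-1$, we find
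\[
\liminf\E[\Phi^2]\ge\frac{2\vartheta}\lambda-\vartheta^2+\frac1\lambda\int_\vartheta^1\frac{(p-\vartheta)^2}p\,dp=\frac{1+\vartheta^2}{2\lambda}.
\]
As $K/(2f-1)\to1/(2\lambda)$, the lower bound follows.

\vspace{0.05in}
\noindent\textbf{Upper bound.} Extend $(y_j)$ to an infinite sequence. Then $\sum_jy_j=1$ almost surely. Each $y_j$ is a product of $j$ independent uniform variables, so $-\ln y_j$ has the Gamma$(j,1)$ density. These densities sum to $1$ on $(0,\infty)$.

Let $\mu(z)$ be the expected number of weights of one coordinate that exceed $e^{-z}$. With the infinite sequence, this number would be $z/\lambda$ for all $z\ge0$. Since $\sum_{j>K}\E[y_j]=2^{-K}$, Markov's inequality gives
\[
z/\lambda-e^z2^{-K}\le\mu(z)\le z/\lambda .
\]
The weights of a coordinate sum to at most $1$, so at most $e^z$ of them exceed $e^{-z}$. If coordinate $1$ has weights $e^{-z}$ and $e^{-z'}$ in two given hashes, it therefore wins both with probability
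\[
P_K(z,z')=\Big(1-\frac{\mu(z)+\mu(z')}K+r\Big)^{f-1},\qquad0\le r\le\frac{e^{z+z'}}{K(K-1)} .
\]
Thus $P_K(z,z')\to e^{-z-z'}$. For a dominating bound, let $z_*=\min(\max(z,z'),K/2)$. Then $\mu(z_*)\ge z_*/\lambda-1$, and for large $K$,
\[
P_K(z,z')\le e^{-(f-1)\mu(z_*)/K}\le e^{-\lambda\mu(z_*)/2}\le e^{\lambda/2}\big(e^{-(z+z')/4}+e^{-K/4}\big).
\]
The term $e^{-K/4}$ contributes $o(1)$ when summed over at most $K^2$ pairs of weights. The other term has a finite expected sum, because $\|\sum_jy_j^{1/4}\|\le\sum_j(2/3)^{j/2}<\infty$.

If coordinate $1$ has a single weight, it can win two hashes only when every other coordinate also has a single weight. This case contributes at most $K^2(1-1/\lambda)^{f-1}=o(1)$. By dominated convergence,
\[
\E[N_1(N_1-1)]\to\frac{\vartheta^2}\lambda\,\E\Big[\sum_{i\ne j}y_iy_j\Big]=\frac{\vartheta^2}\lambda\Big(1-\sum_{j\ge1}3^{-j}\Big)=\frac{\vartheta^2}{2\lambda},
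\]
which matches the lower bound. \qed

\end{document}
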